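\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\gram}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{The Quantum Extended Kalman Filter\\ from Pythagoras' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

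\begin{abstract}
The quantum extended Kalman filter (quantum EKF) of Emzir, Woolley and Petersen estimates non-commuting observables from a measurement record. We give a short proof of their theorems on its construction and convergence. The setting is theirs: bounded observables, vacuum input, non-demolition measurements, and a filter equation that is assumed to have a solution.

Applied to the state vector, the estimation error becomes a curve in Hilbert space whose noise increments are orthogonal to the past. Pythagoras' theorem then gives the Riccati equation for the error covariance, up to the Taylor residual and a local martingale. For a quadratic residual, a bounded gain, and a Riccati solution bounded above and below, one trace turns this into a mean-square error bound that holds while the error stays in a given ball. A qubit example shows that the martingale, which the original omits, is needed, and that one of the original constants must be adjusted.
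\end{abstract}

\section{Introduction}
The best estimate of a continuously observed quantum system is given by Belavkin's filter \cite{Bel,BHJ}, which is expensive to compute when the Hilbert space is large. Emzir, Woolley and Petersen \cite{EWP} proposed a cheaper approximation, the quantum EKF. Their Theorem 3.1 constructs the filter and its Riccati equation. Their Theorem 3.2 bounds the estimation error, and their Theorem 3.3 treats state-dependent noise. (We refer throughout to the arXiv version of March 2016.)

The argument in \cite{EWP} begins with three propositions on operator differentiability. It then applies the quantum It\^o product rule to the error covariance. Convergence requires a second quantum It\^o calculation, for a Lyapunov operator, and two further lemmas. That part follows the classical analysis of Reif et al.\ \cite{Reif} and Zakai \cite{Zak}. Other stability analyses of the EKF concern classical signals \cite{BS,DKT}. On the quantum side, the construction theorem is quoted and applied in \cite{Yu}, and a Kalman-like observer for quasilinear systems is derived in \cite{VP}. We know of no other proof of the theorems of \cite{EWP}.

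Our proof rests on two observations. First, every quantity in these theorems depends on the error $\xt_t$ only through the vector $\xt_t\Psi$, where $\Psi$ is the state vector. The annihilation and counting noises vanish on $\Psi$, and the creation noise is orthogonal to the past. The covariance equation therefore follows from Pythagoras' theorem, for diffusive and counting measurements at once. Second, the error covariance $\Sig_t$ and the Riccati solution $\mb P_t$ obey equations with the same linear part. This part cancels in $\Tr(\mb P_t^{-1}\Sig_t)$, so convergence is a classical corollary of the covariance equation. Once the model is written down, we use no operator differentiability, no quantum It\^o table and no Lyapunov operator.

The ingredients are known. The action of quantum stochastic integrals on vectors is standard \cite{HP,AL}. Finding a martingale by testing against past observations is the innovations method \cite[\S7]{BHJ}. The linear form of the Riccati equation is the Joseph form \cite{BJ}. The weight $\mb P_t^{-1}$, the residual estimate and the integrating factor are those of \cite{Reif,Zak,EWP}. Our contribution is to combine them so that one computation proves all three theorems.

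Two printed formulas in \cite{EWP} need care. The Riccati equation gives the drift of the error covariance, but does not hold path by path. The noise term of the error bound holds as printed only after its constant $\delta$ is enlarged. Remarks \ref{rem:one} and \ref{rem:two} match our statements with the original ones.

Section 2 describes the model and proves two elementary lemmas. Section 3 proves the three theorems. Section 4 gives the example that justifies the two corrections, and Section 5 concludes.

\subsection{Notation}
Bold letters denote vectors and matrices. The symbol $^\ast$ is the entrywise adjoint and $^\top$ is the transpose. We write $|\cdot|$ for a Hilbert space norm or the spectral norm of a real matrix. The state is $\PP$, and a column of operators has the semi-norm $\|\x\|=\PP(\sum_i x_i^\ast x_i)^{1/2}$. Inequalities between random symmetric matrices hold almost surely, in the positive semidefinite order.

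\section{Preliminary}
An open system is coupled to $m$ boson fields in the vacuum state. As in \cite{EWP}, a column $\x_t$ of $n$ system observables and the measurement $\mb y_t$ satisfy
\begin{equation}\label{model}
\begin{aligned}
d\x_t&=\mb f(\x_t)\,dt+\mb G_t\,d\mb A_t^\ast+\mb G_t^\ast\,d\mb A_t,\\
d\mb y_t&=\mb h(\x_t)\,dt+\mb L_t\,d\mb A_t^\ast+\mb L_t^\ast\,d\mb A_t+\mb N_t\,d\bm\alpha_t .
\end{aligned}
\end{equation}
Here $\mb A^\ast$ and $\mb A$ are the creation and annihilation processes, and the entries of $\bm\alpha$ are linear combinations of conservation processes. The observables and the coefficients are adapted and uniformly bounded. The measurement up to time $t$ generates a von Neumann algebra $\Y_t$, taken to be right-continuous in $t$. The non-demolition property says that $\Y_t$ is commutative and commutes with the observables and coefficients at time $t$.

By the spectral theorem, $(\Y_t)$ is a classical filtration on which $\PP$ is the expectation \cite{BHJ}. Since $\mb y_t$ itself is unbounded, we let $Z\in\Y_t$ mean that $Z$ is a $\Y_t$-measurable random variable.

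For matrices $\mb X,\mb Y$ of bounded operators commuting with $\Y_t$, define the real random matrix
\[
\big(\gram{\mb X}{\mb Y}_t\big)_{ij}=\re\sum_k\EE\big[X_{ik}^\ast Y_{jk}\,\big|\,\Y_t\big].
\]
This is a Gram matrix. It satisfies $\gram{\mb X}{\mb X}_t\ge0$ and $\gram{\mb Y}{\mb X}_t=\gram{\mb X}{\mb Y}_t^\top$, and $\gram{\mb Z\mb X}{\mb Y}_t=\mb Z\gram{\mb X}{\mb Y}_t$ for real $\mb Z\in\Y_t$. The last rule also defines it when $\mb Z$ is unbounded. The noise covariances of \cite{EWP} are
\[
\mb Q_t=\gram{\mb G_t}{\mb G_t}_t,\qquad
\mb S_t=\gram{\mb G_t}{\mb L_t}_t,\qquad
\mb R_t=\gram{\mb L_t}{\mb L_t}_t .
\]

After purifying the initial state of the system, we have $\PP(X)=\langle\Psi,X\Psi\rangle$, where $\Psi$ is a system vector tensored with the vacuum. Let $\Hs_t$ be the space of vectors with no photon after time $t$. We use the following basic properties of quantum stochastic integrals \cite{HP,AL}. Integrals against $d\mb A$ and $d\bm\alpha$ send $\Psi$ to zero. For an adapted row $\mb B$,
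\[
\Big(\int_s^t\mb B_u\,d\mb A_u^\ast\Big)\Psi=J_s^t(\mb B\Psi),
\]
where $J$ is the It\^o integral on Fock space. Given vectors $b_{1,u},\dots,b_{m,u}\in\Hs_u$, it adds to $b_{k,u}$ a photon in channel $k$ at time $u$, and superposes over $k$ and $u\in(s,t]$. The added photon is the latest one, so different pairs $(k,u)$ give different photon configurations. Hence $J_s^t(\mb b)\in\Hs_t$, and
\begin{equation}\label{J}
J_s^t(\mb b)\perp\Hs_s,\qquad
|J_s^t(\mb b)|^2=\int_s^t|\mb b_u|^2\,du,\qquad
ZJ_s^t(\mb b)=J_s^t(Z\mb b)
\end{equation}
for every bounded operator $Z$ adapted at time $s$. On matrices, $J$ acts row by row.

The first lemma is a vector form of a fundamental formula of \cite{HP}.

\begin{lemma}\label{pyth}
Let $e_t=e_s+\int_s^ta_u\,du+J_s^t(\mb b)$ for $t\ge s$. Suppose that $e_s\in\Hs_s$, that $a_u,b_{k,u}\in\Hs_u$, and that $|a_u|$ and $|\mb b_u|^2$ are locally integrable. Then
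\[
|e_t|^2-|e_s|^2=\int_s^t\big(2\re\langle e_u,a_u\rangle+|\mb b_u|^2\big)\,du .
\]
\end{lemma}
\begin{proof}
For $s\le u<w$ put $\Delta=\int_u^wa$. Then $e_w-\Delta=e_u+J_u^w(\mb b)$, and the two terms on the right are orthogonal. By Pythagoras' theorem,
\[
|e_w|^2-|e_u|^2=2\re\langle e_w,\Delta\rangle-|\Delta|^2+\int_u^w|\mb b|^2 .
\]
Sum over a partition of $[s,t]$ and let the mesh tend to zero. The claim follows because $e$ is continuous and $\sum|\Delta|^2\le\max|\Delta|\int_s^t|a|\to0$.
\end{proof}

The second lemma allows us to substitute \eqref{model} into a classical integral against $d\mb y$. This step is implicit in \cite{EWP}.

\begin{lemma}\label{record}
The process $\mb y$ is a semimartingale, and for every bounded predictable $\mb K$,
\[
\Big(\int_s^t\mb K_u\,d\mb y_u\Big)\Psi=\int_s^t\mb K_u\mb h(\x_u)\Psi\,du+J_s^t(\mb K\mb L\Psi).
\]
\end{lemma}
\begin{proof}
For $\mb K=\mb I$ this is \eqref{model} applied to $\Psi$. Its inner product with $Z\Psi$, for bounded $Z\in\Y_s$, shows that $\mb y_t-\int_0^t\EE[\mb h(\x_u)|\Y_u]\,du$ is a martingale. The last property in \eqref{J} gives the formula for step processes. Under bounded pointwise limits of $\mb K$, the classical integral converges in probability and the right side converges in norm. The monotone class theorem completes the proof.
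\end{proof}

\section{Main Statement}
\subsection{The filter and its error covariance for diffusive and counting measurements}
The quantum EKF with gain $\mb K_t$ is
\begin{equation}\label{ekf}
d\xh_t=\mb g_t\,dt+\mb K_t\,d\mb y_t,\qquad \mb g_t=\mb f(\xh_t)-\mb K_t\mb h(\xh_t).
\end{equation}
As in \cite{EWP}, no growth condition is placed on $\mb f$ or $\mb h$, and the filter is assumed to be defined for all $t\ge0$ as the limit of its Riemann--It\^o sums. Integrands are evaluated at left limits and are locally bounded.

Let $\mb F_t$ and $\mb H_t$ be the ordinary Jacobians of the $C^1$ functions $\mb f$ and $\mb h$ at $\xh_t$, and put $\xt_t=\x_t-\xh_t$. The Taylor residuals are defined by subtraction,
\[
\mb r_f=\mb f(\x_t)-\mb f(\xh_t)-\mb F_t\xt_t,\qquad
\mb r_h=\mb h(\x_t)-\mb h(\xh_t)-\mb H_t\xt_t,
\]
so no operator derivative is needed. From now on we often omit the time index. Put $\mb r=\mb r_f-\mb K\mb r_h$, $\mb C=\mb F-\mb K\mb H$ and $\mb B=\mb G-\mb K\mb L$, and define
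\begin{gather*}
\Sig=\gram{\xt}{\xt},\qquad \Th=\gram{\mb r}{\xt}+\gram{\xt}{\mb r},\\
\mb W=\gram{\mb B}{\mb B}=\mb Q-\mb K\mb S^\top-\mb S\mb K^\top+\mb K\mb R\mb K^\top .
\end{gather*}
Thus $\Sig$ is the symmetrized conditional error covariance, and $\PP(\Tr\Sig)=\|\xt\|^2$.

For a symmetric matrix $\mb X$, the Kalman gain and the Riccati map are
\[
\mathcal K(\mb X)=(\mb X\mb H^\top+\mb S)\mb R^{-1},\qquad
\mathcal R(\mb X)=\mb F\mb X+\mb X\mb F^\top+\mb Q-\mathcal K(\mb X)\mb R\,\mathcal K(\mb X)^\top .
\]
Completing the square gives, for every $\mb K$,
\begin{equation}\label{square}
\mb C\mb X+\mb X\mb C^\top+\mb W=\mathcal R(\mb X)+\big(\mb K-\mathcal K(\mb X)\big)\mb R\big(\mb K-\mathcal K(\mb X)\big)^\top .
\end{equation}
In \cite{EWP} one letter denotes first $\Sig$ and then the solution of $\dot{\mb P}=\mathcal R(\mb P)$. We reserve $\mb P$ for the latter and treat both choices of gain.

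\begin{theorem}\label{main}
Consider the system \eqref{model} and the filter \eqref{ekf}, with $\mb R_t>0$ and bounded initial values $\xh_0,\mb P_0\in\Y_0$. Let $\mb K=\mathcal K(\Sig)$ or $\mb K=\mathcal K(\mb P)$. Then $\xh_t,\mb K_t\in\Y_t$ for all $t\ge0$, and
\begin{equation}\label{cov}
d\Sig=(\mb C\Sig+\Sig\mb C^\top+\mb W+\Th)\,dt+d\mb M
\end{equation}
for a local martingale $\mb M$ with $\mb M_0=0$. For $\mb K=\mathcal K(\Sig)$ this reads
\begin{equation}\label{ric}
d\Sig=\big(\mathcal R(\Sig)+\Th\big)\,dt+d\mb M .
\end{equation}
If $\mb K$ is bounded and $\|\mb g_t\|$ is integrable on bounded intervals, then $\mb M$ is a martingale. Equation \eqref{cov} also holds for every other locally bounded predictable gain.
\end{theorem}

\begin{proof}
Measurability follows from causality, as in \cite{EWP}. Each step of the approximating sums computes the new values from the old values, quantities conditioned on the record, and one increment of $\mb y$. By induction the values at time $t$ lie in $\Y_t$, and so do their limits.

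Suppose first that $\mb K$ is bounded and $\|\mb g_t\|$ is integrable on bounded intervals. Put $\mb a=\mb f(\x)-\mb g-\mb K\mb h(\x)$. By \eqref{model}, \eqref{ekf} and Lemma \ref{record},
\[
\xt_t\Psi=\xt_s\Psi+\int_s^t\mb a_u\Psi\,du+J_s^t(\mb B\Psi).
\]
Fix $\mb c\in\mathbb R^n$ and a projection $Z\in\Y_s$. By \eqref{J}, Lemma \ref{pyth} applies to $e_t=Z\mb c^\top\xt_t\Psi$. It gives
\[
\PP\big(Z\,\mb c^\top(\Sig_t-\Sig_s)\mb c\big)
=\int_s^t\PP\Big(Z\,\mb c^\top\big[\gram{\mb a}{\xt}_u+\gram{\xt}{\mb a}_u+\gram{\mb B}{\mb B}_u\big]\mb c\Big)\,du .
\]
Since $Z$ and $\mb c$ are arbitrary, $\Sig$ minus the integral of the symmetric matrix in square brackets is a martingale. As $\mb a=\mb C\xt+\mb r$, this is \eqref{cov}. Equation \eqref{ric} follows from \eqref{square}.

The martingale property used only the form $d\xh=\mb g\,dt+\mb K\,d\mb y$. Applied to constant $\xh$, it gives right-continuous versions of the first two conditional moments of $\x_t$, and these fix our version of $\Sig$. In the general case, apply it to $\xh$ stopped at a time up to which $\mb g$ and $\mb K$ are bounded. Nothing changes up to that time, so $\mb M$ is a local martingale.
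\end{proof}

\begin{remark}\label{rem:one}
Operators are compared in \cite{EWP} through the state $\PP$, and are taken to be bounded. For bounded $\mb g$ and $\mb K$ we have $\PP(\mb M_t)=0$. So \eqref{ric}, with the residual $\Th$ neglected, is the Riccati equation of \cite[Theorem 3.1]{EWP} in that sense. The pathwise equation without $\mb M$ is false, as Section \ref{example} shows. We did not need the original hypothesis that $\mb Q$, $\mb R$ and $\mb S$ have scalar entries.
\end{remark}

\subsection{Convergence analysis}
We now take the gain $\mb K=\mathcal K(\mb P)$, with the hypotheses used in \cite{EWP}.

\begin{assumption}\label{asm}
There are positive constants such that the following hold for all $t\ge0$.
\begin{itemize}
\item[\bf AI] $\|\mb r_f\|\le c_f\|\xt_t\|^2$ and $\|\mb r_h\|\le c_h\|\xt_t\|^2$ whenever $\|\xt_t\|\le\epsilon$.
\item[\bf AII] $|\mb H_t|\le\bar h$, $|\mb S_t|\le\bar s$ and $\mb R_t\ge\underline r\,\mb I$.
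\item[\bf AIII] $\underline p\,\mb I\le\mb P_t\le\bar p\,\mb I$.
\end{itemize}
\end{assumption}
The constant $\underline r$ enters \cite{EWP} in the proof of its Lemma 3.2. As there, put
\[
\bar k=(\bar p\bar h+\bar s)/\underline r,\qquad \kappa=2(c_f+\bar kc_h)/\underline p .
\]
Then $|\mb K|\le\bar k$, so $\mb W$ is bounded.

A fourth assumption, $\mb Q-\mb S\mb R^{-1}\mb S^\top\ge0$, is listed in \cite{EWP}. It always holds, because this matrix is the Gram matrix of $\mb G-\mb S\mb R^{-1}\mb L$. Taking $\mb X=0$ in \eqref{square}, we also find
\begin{equation}\label{W}
\mb W=\mb Q-\mb S\mb R^{-1}\mb S^\top+\mb P\mb H^\top\mb R^{-1}\mb H\mb P .
\end{equation}

For $0<\epsilon'\le\epsilon$, the exit time of \cite{EWP} is $\tau=\inf\{t:\|\xt_t\|>\epsilon'\}$. It is deterministic, since $\|\xt_t\|$ is a number.

\begin{theorem}\label{conv}
Let Assumption \ref{asm} hold, and let $\|\xt_0\|\le\epsilon'\le\epsilon$. There are constants $\gamma,\delta>0$ and $\beta\ge0$ such that, for all $t$,
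\begin{equation}\label{const}
\mb W\ge\gamma\mb P+(\kappa\epsilon'-\beta)\mb P^2,\qquad
\Tr(\mb P^{-1}\mb W)+\beta\epsilon'^2\le\delta .
\end{equation}
For every such choice, every $t\ge0$ and $t'=\min(t,\tau)$,
\begin{equation}\label{bound}
\|\xt_{t'}\|^2\le\frac{\bar p}{\underline p}\,\|\xt_0\|^2e^{-\gamma t'}+\frac{\bar p\,\delta}{\gamma}\big(1-e^{-\gamma t'}\big).
\end{equation}
If $\mb Q-\mb S\mb R^{-1}\mb S^\top\ge q\mb I$ with $q>\kappa\epsilon'\bar p^2$, one can take $\beta=0$ and $\gamma=q/\bar p-\kappa\epsilon'\bar p$.
\end{theorem}

\begin{proof}
Since $\mb W$ is bounded and nonnegative, \eqref{const} holds for any $\gamma>0$ with $\beta=\kappa\epsilon'+\gamma/\underline p$ and $\delta$ large. The last assertion follows from \eqref{W}. It remains to prove \eqref{bound}.

By \eqref{square}, the Riccati equation is
\begin{equation}\label{joseph}
\dot{\mb P}=\mb C\mb P+\mb P\mb C^\top+\mb W .
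\end{equation}
Let $v=\Tr(\mb P^{-1}\Sig)$. As $\mb P$ is absolutely continuous,
\[
dv=\Tr(\mb P^{-1}d\Sig)-\Tr(\mb P^{-1}\dot{\mb P}\mb P^{-1}\Sig)\,dt .
\]
Insert \eqref{cov} and \eqref{joseph}. The terms containing $\mb C$ cancel by cyclicity of the trace. This leaves $dv=D\,dt+\Tr(\mb P^{-1}d\mb M)$, where
\begin{equation}\label{D}
D=\Tr(\mb P^{-1}\mb W)-\Tr(\mb P^{-1}\mb W\mb P^{-1}\Sig)+\Tr(\mb P^{-1}\Th).
\end{equation}
By \eqref{const}, the middle trace is at least $\gamma v+(\kappa\epsilon'-\beta)\Tr\Sig$. Before time $\tau$, the Cauchy--Schwarz inequality and {\bf AI} give
\[
\PP\big(|\Tr(\mb P^{-1}\Th)|\big)\le2\|\mb r\|\,\|\xt\|/\underline p\le\kappa\epsilon'\|\xt\|^2 .
\]
So $|D_u|$ and $v_u$ have bounded expectations for $u<\tau$, and
\begin{equation}\label{diss}
\PP(D_u+\gamma v_u)\le\PP\big(\Tr(\mb P_u^{-1}\mb W_u)\big)+\beta\|\xt_u\|^2\le\delta .
\end{equation}

The process $e^{\gamma t}v_t-v_0-\int_0^te^{\gamma u}(D_u+\gamma v_u)\,du$ is a local martingale. Since $v\ge0$, it is bounded below on $[0,t']$ by an integrable variable. By Fatou's lemma its expectation at $t'$ is at most zero. Hence
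\[
e^{\gamma t'}\PP(v_{t'})\le\PP(v_0)+\frac{\delta}{\gamma}\big(e^{\gamma t'}-1\big).
\]
Finally, $\|\xt\|^2/\bar p\le\PP(v)\le\|\xt\|^2/\underline p$ by {\bf AIII}, and \eqref{bound} follows.
\end{proof}

\begin{remark}\label{rem:two}
Inequality \eqref{diss} is the dissipation inequality of \cite[Lemma 3.3]{EWP}. The proof given there requires $\mb Q-\mb S\mb R^{-1}\mb S^\top$ to be strictly positive, and its explicit $\gamma$ and $\delta$ correspond to \eqref{const} with $\beta=0$. The parameter $\beta$ covers the degenerate cases that the original statement allows. For large $\beta$ the bound says little.

Theorem 3.2 of \cite{EWP} is an inequality between conditional expectations in the order defined by $\PP$. It is therefore \eqref{bound} with $\delta/(\gamma\underline p)$ in place of $\bar p\delta/\gamma$. To obtain this printed form, replace $\delta$ by $\max(1,\underline p\bar p)\,\delta$, which preserves \eqref{diss}. Without an enlargement of $\delta$ the printed form can fail, as Section \ref{example} shows.
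\end{remark}

\subsection{Robust filter for state-dependent noise}
When the covariances depend on $\x_t$, the filter of \cite{EWP} uses their values $\hat{\mb R}$ and $\hat{\mb S}$ at $\xh_t$. For parameters $\mu,\lambda>0$ it is given by \eqref{ekf} and
\begin{equation}\label{robust}
\begin{aligned}
\mb K&=(\mb P\mb H^\top+\hat{\mb S})\hat{\mb R}^{-1},\qquad
\hat{\mb Q}=\mu\mb I+\hat{\mb S}\hat{\mb R}^{-1}\hat{\mb S}^\top,\\
\dot{\mb P}&=\mb F\mb P+\mb P\mb F^\top+\hat{\mb Q}+\lambda\mb P^2-\mb K\hat{\mb R}\mb K^\top .
\end{aligned}
\end{equation}
The same trace gives \cite[Theorem 3.3]{EWP}.

\begin{theorem}
Suppose that the filter \eqref{robust} satisfies Assumption \ref{asm}, with $\hat{\mb R}$ and $\hat{\mb S}$ in {\bf AII}, and that $\|\xt_0\|\le\epsilon$. Then \eqref{diss} and \eqref{bound} hold with
\[
\epsilon'=\epsilon,\qquad\gamma=\mu/\bar p,\qquad\beta=\max(\kappa\epsilon-\lambda,0),
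\]
and any constant $\delta\ge\Tr(\mb P^{-1}\mb W)+\beta\epsilon^2$. In particular, $\beta=0$ when $\lambda\ge\kappa\epsilon$.
\end{theorem}
\begin{proof}
Equation \eqref{cov} holds for this gain. Apply the algebraic identities \eqref{square} and \eqref{W} with $(\hat{\mb Q}+\lambda\mb P^2,\hat{\mb R},\hat{\mb S})$ in place of $(\mb Q,\mb R,\mb S)$. They give \eqref{joseph} with $\mb W$ replaced by
\[
\hat{\mb W}=\mu\mb I+\lambda\mb P^2+\mb P\mb H^\top\hat{\mb R}^{-1}\mb H\mb P\ \ge\ \gamma\mb P+(\kappa\epsilon-\beta)\mb P^2 .
\]
Thus $\hat{\mb W}$ replaces $\mb W$ in the middle trace of \eqref{D}, and the rest of that proof is unchanged.
\end{proof}

\section{Application Example}\label{example}
Consider a maximally mixed qubit with zero Hamiltonian, no scattering, and coupling operators $\sigma_x/2$ and $\sigma_z/2$. Both outputs undergo homodyne detection, and we estimate $\x=(\sigma_x,\sigma_z)^\top$. Then
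\[
\mb f(\x)=-\tfrac12\x,\qquad\mb h(\x)=\x,\qquad
\mb G=\begin{pmatrix}0&-i\sigma_y\\ i\sigma_y&0\end{pmatrix},\qquad\mb L=\mb I .
\]
So $\mb Q=\mb R=\mb I$, $\mb S=0$, and the residuals vanish. Start from $\xh_0=0$ and $\mb P_0=\Sig_0=\mb I$. Then $\mb K_t=\mb P_t=p_t\mb I$, where $\dot p=1-p-p^2$, and $p_t$ decreases from $1$ to $p_\infty=(\sqrt5-1)/2$. Assumption \ref{asm} holds with any $\epsilon$ and with $\kappa$ as small as we please.

The filter is linear, so $\xh_t=\int_0^tw(t,u)\,d\mb y_u$ with a positive deterministic weight $w$. The innovation $\mb y_t-\int_0^t\EE[\x_u|\Y_u]\,du$ is a Wiener process \cite{BHJ}. For $t>0$, therefore, $\xh_t$ is a non-degenerate Gaussian vector plus a bounded one. By Theorem \ref{main}, $\mb M$ is a martingale, so $\PP(\Sig_t)$ solves the linear equation \eqref{joseph} and equals $\mb P_t$. Hence $\|\xt_t\|^2=2p_t$, and $\tau=\infty$ for $\epsilon'=2$.

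On the other hand, $\Tr\Sig_t\ge(|\xh_t|-\sqrt2)^2$ is an unbounded random variable. Thus $\Sig_t\ne\mb P_t$, and $\mb M$ cannot be deleted from \eqref{cov}. It cannot be deleted from \eqref{ric} either, since that would force $\Sig=\mb P$ and lead to the same filter. Also, because $\xt_0^\top\xt_0=2$ is constant, the conditional bound of \cite[Theorem 3.2]{EWP} cannot hold almost surely. It has to be read through $\PP$, as in Remark \ref{rem:two}.

Finally, estimate $2\x$ in place of $\x$, with $\epsilon'=4$. Now $\mb P_t=4p_t\mb I$, $\mb W_t=4(1+p_t^2)\mb I$ and $\underline p=4p_\infty$. For small $\kappa$, conditions \eqref{const} hold with $\beta=0$, $\gamma=1$ and $\delta=2\sqrt5$. But $\|\xt_t\|^2\to8p_\infty>4$, whereas $\delta/(\gamma\underline p)<2$. So the printed noise term is too small for this $\delta$.

\section{Conclusion}
For bounded observables, vacuum input and a well-defined filter, the covariance equation of the quantum EKF follows from Pythagoras' theorem applied to $\xt_t\Psi$. Under Assumption \ref{asm}, its trace against $\mb P_t^{-1}$ bounds the mean-square error up to the exit time, for both the standard and the robust filter. Quantum theory enters only in deriving the covariance equation, and the convergence analysis that follows it is classical.

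\begin{thebibliography}{99}
\bibitem{Bel} V. P. Belavkin, Quantum stochastic calculus and quantum nonlinear filtering, \emph{J. Multivariate Anal.} {\bf 42} (1992) 171--201.
\bibitem{BHJ} L. Bouten, R. van Handel and M. R. James, An introduction to quantum filtering, \emph{SIAM J. Control Optim.} {\bf 46} (2007) 2199--2241.
\bibitem{EWP} M. F. Emzir, M. J. Woolley and I. R. Petersen, A quantum extended Kalman filter, arXiv:1603.01890 (2016); \emph{J. Phys. A} {\bf 50} (2017) 225301.
\bibitem{Reif} K. Reif, S. G\"unther, E. Yaz and R. Unbehauen, Stochastic stability of the continuous-time extended Kalman filter, \emph{IEE Proc. Control Theory Appl.} {\bf 147} (2000) 45--52.
\bibitem{Zak} M. Zakai, On the ultimate boundedness of moments associated with solutions of stochastic differential equations, \emph{SIAM J. Control} {\bf 5} (1967) 588--593.
\bibitem{BS} S. Bonnabel and J.-J. Slotine, A contraction theory-based analysis of the stability of the extended Kalman filter, arXiv:1211.6624.
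\bibitem{DKT} P. Del Moral, A. Kurtzmann and J. Tugaut, On the stability and the exponential concentration of extended Kalman--Bucy filters, arXiv:1606.08251.
\bibitem{Yu} Q. Yu, D. Dong, I. R. Petersen and Q. Gao, Hybrid filtering for a class of quantum systems with classical disturbances, arXiv:1703.08976.
\bibitem{VP} I. G. Vladimirov and I. R. Petersen, Moment dynamics and observer design for a class of quasilinear quantum stochastic systems, arXiv:2012.08212.
\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Commun. Math. Phys.} {\bf 93} (1984) 301--323.
\bibitem{AL} S. Attal and J. M. Lindsay, Quantum stochastic calculus with maximal operator domains, \emph{Ann. Probab.} {\bf 32} (2004) 488--529.
\bibitem{BJ} R. S. Bucy and P. D. Joseph, \emph{Filtering for Stochastic Processes with Applications to Guidance}, Interscience, New York, 1968.
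\end{thebibliography}

\end{document}
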